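# Critical Values for the Admissibility of Gaussian Variational Wald Tests in Bayesian Generalised Linear Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Gaussian variational approximation replaces an intractable posterior by the nearest Gaussian density in Kullback-Leibler divergence. It supplies an estimate and a standard error for each coefficient, from which Wald tests and intervals are formed. The existing justification for this practice concerns large samples. For generalised linear models of fixed dimension, Moran (2013) showed under regularity conditions that the estimates are consistent and the standard errors asymptotically valid. Hall et al. (2011) obtained asymptotically valid intervals in a Poisson mixed model. Katsevich and Rigollet (2024) showed that, for regular models with $n$ observations and $p \ll \sqrt n$ parameters, the variational mean and covariance match those of the posterior up to standardised errors of order $(p/\sqrt n)^3$ and $p^2/n$.

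In finite samples, Wald tests have a well-known defect. As a maximum likelihood estimate moves away from the null value, its standard error may grow so quickly that stronger evidence turns rejection into acceptance (Hauck and Donner 1977). Væth (1985) analysed this *Hauck-Donner effect* in exponential families, and Yee (2022) developed methods for detecting it. We know of no corresponding theory for variational standard errors.

This paper determines how far the asymptotic conclusions of Moran (2013) can be strengthened to a finite-sample optimality property. We consider models with canonical link and a smooth, strongly log-concave prior, under the conditions (A1)–(A2) below. Let $m$ and $s$ be the variational estimate and standard error of one coefficient. Suppose they change to $m'$ and $s'$ when the sufficient statistic for that coefficient changes, the other sufficient statistics being held fixed. We prove that, for every $n$, $p$ and design,

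$$(m'-m)^2 \;\ge\; (s'^2-s^2)\log(s'^2/s^2).$$

For Poisson regression with a Gaussian prior the right-hand side may be doubled. Both inequalities are sharp for every value of $s'/s$.

It follows that the variational Wald test of a single linear restriction is *admissible* whenever its critical value is at most 2. This includes the usual value 1.96. We construct examples showing where this conclusion ends. The table gives the threshold up to which a Wald test is admissible for every design, prior and single linear restriction in each class.

| Estimate and standard error | All models with (A1)–(A2) | Logistic, Gaussian prior | Poisson, Gaussian prior |
|---|---|---|---|
| Maximum likelihood or Laplace | 0 | 0 | 0 |
| Exact posterior mean and standard deviation | 1 | 1 | 1 |
| Gaussian variational approximation | 2 | between 2 and 2.185 | $2\sqrt2$ |

The first row is a form of the classical effect, and the positive part of the second follows from an inequality of Bubeck and Eldan (2015). The third row is the main contribution. At the nominal 5% level, the variational approximation has a guarantee that the posterior moments it approximates do not have. We also find the exact worst-case size of the Hauck-Donner effect above the thresholds 2 and $2\sqrt2$. Finally, when offsets are allowed, no critical value guarantees admissibility of a joint test of two coefficients.

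## 2 Bayesian Generalised Linear Model

Let $\mathbf X$ be a fixed $n\times p$ design matrix and $\mathbf o$ a fixed vector of offsets. The response vector has density

$$p(\mathbf y|\boldsymbol\beta)=\exp\left\{\mathbf y^T(\mathbf o+\mathbf X\boldsymbol\beta)-\mathbf 1_n^Tb(\mathbf o+\mathbf X\boldsymbol\beta)+\mathbf 1_n^Tc(\mathbf y)\right\},\qquad \boldsymbol\beta\in\mathbb R^p,$$

and the prior is $p(\boldsymbol\beta)\propto\exp\{-R(\boldsymbol\beta)\}$. We assume that, for some constant $C>0$ which may depend on the model:

(A1) the cumulant function $b$ is finite on $\mathbb R$, and $b^{(2)}(x)\le Ce^{C|x|}$;

(A2) $R$ is twice continuously differentiable, and $C^{-1}\mathbf I\preceq\nabla^2R(\boldsymbol\beta)\preceq Ce^{C\|\boldsymbol\beta\|}\mathbf I$.

These conditions cover Poisson regression, $b(x)=e^x$, and logistic regression, $b(x)=\log(1+e^x)$, with any non-degenerate Gaussian prior. They allow $p>n$ and separated data. We write

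$$\kappa=\begin{cases}2&\text{for Poisson regression with a Gaussian prior,}\\ 1&\text{otherwise.}\end{cases}$$

The posterior depends on the responses through the sufficient statistic $\mathbf t=\mathbf X^T\mathbf y$:

$$p(\boldsymbol\beta|\mathbf y)\propto\exp\{\mathbf t^T\boldsymbol\beta-V(\boldsymbol\beta)\},\qquad V(\boldsymbol\beta)\equiv\mathbf 1_n^Tb(\mathbf o+\mathbf X\boldsymbol\beta)+R(\boldsymbol\beta).$$

## 3 Gaussian Variational Approximation and Wald Statistics

Write the approximating density as $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma=\mathbf A\mathbf A^T$, where $\mathbf A$ is lower triangular with positive diagonal. Maximising the variational lower bound on $\log p(\mathbf y)$ is the same as minimising

$$F_{\mathbf t}(\boldsymbol\mu,\mathbf A)=\mathbb E\,V(\boldsymbol\mu+\mathbf A\mathbf Z)-\mathbf t^T\boldsymbol\mu-\sum_{j=1}^p\log A_{jj},\qquad\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I).\tag{1}$$

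The convexity of this function was noted by Challis and Barber (2013). Under (A1)–(A2) we may differentiate twice inside the expectation. The Hessian is at least $C^{-1}\mathbf I$, since $\mathbb E\|\mathbf u+\mathbf M\mathbf Z\|^2=\|\mathbf u\|^2+\|\mathbf M\|_F^2$. Also, $F_{\mathbf t}\to\infty$ as any $A_{jj}\to0$. Hence there is a unique minimiser $(\widehat{\boldsymbol\mu},\widehat{\mathbf A})$ for every $\mathbf t\in\mathbb R^p$, and we put $\widehat{\boldsymbol\Sigma}=\widehat{\mathbf A}\widehat{\mathbf A}^T$.

Primes will denote quantities computed at a second value $\mathbf t'$. As $\nabla F_{\mathbf 0}(\widehat{\boldsymbol\mu},\widehat{\mathbf A})=(\mathbf t,\mathbf 0)$, strong convexity gives

$$(\mathbf t'-\mathbf t)^T(\widehat{\boldsymbol\mu}'-\widehat{\boldsymbol\mu})\ge C^{-1}\left(\|\widehat{\boldsymbol\mu}'-\widehat{\boldsymbol\mu}\|^2+\|\widehat{\mathbf A}'-\widehat{\mathbf A}\|_F^2\right)>0\qquad\text{for }\mathbf t'\ne\mathbf t.\tag{2}$$

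In particular, the minimiser is continuous in $\mathbf t$.

We shall use invariance under linear transformation (Moran 2013, Result 4). If $\boldsymbol\beta$ is replaced by $\mathbf M\boldsymbol\beta$ with $\mathbf M$ invertible, then $\mathbf t$, $\widehat{\boldsymbol\mu}$ and $\widehat{\boldsymbol\Sigma}$ become $\mathbf M^{-T}\mathbf t$, $\mathbf M\widehat{\boldsymbol\mu}$ and $\mathbf M\widehat{\boldsymbol\Sigma}\mathbf M^T$. This holds for all our priors, because the transformation preserves the Gaussian family and Kullback-Leibler divergence. It also preserves (A1), (A2) and $\kappa$.

For the hypothesis $H_0:\boldsymbol\ell^T\boldsymbol\beta=\theta$, where $\boldsymbol\ell\neq\mathbf 0$, define

$$m=\boldsymbol\ell^T\widehat{\boldsymbol\mu},\qquad s=(\boldsymbol\ell^T\widehat{\boldsymbol\Sigma}\boldsymbol\ell)^{1/2},\qquad W(\mathbf t)=\frac{m-\theta}{s}.$$

The *variational Wald test* with critical value $z>0$ rejects $H_0$ when $|W(\mathbf t)|>z$.

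## 4 Estimate and Standard Error

### 4.1 A Two-Point Inequality

The proof has two steps. After the remaining variational parameters are optimised out, the objective yields a convex supersolution of the heat equation. Any such function satisfies a Harnack inequality. We begin with the second step. For $\kappa=1$, inequality (3) below has the form found by Li and Yau (1986) for positive solutions of the heat equation, and we integrate it as they do. Subscripts denote partial derivatives.

**Lemma 1.** *Let $\kappa\in\{1,2\}$, and let $G(m,s)$ be convex and twice continuously differentiable on $\mathbb R\times(0,\infty)$, with $0<sG_{mm}\le G_s$. If $\kappa=2$, suppose also that $G(m,\sqrt v)$ is convex in $(m,v)$. If $sG_s=1$ at both $(m,s)$ and $(m',s')$, then*

$$(m'-m)^2\ge\kappa(s'^2-s^2)\log(s'^2/s^2).$$

*Proof.* Put $v=s^2$, $\Gamma(m,v)=G(m,\sqrt v)$ and $u=\Gamma_v=G_s/(2s)>0$. Then

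$$G_{mm}=\Gamma_{mm}\le2u,\qquad G_{ms}=2su_m,\qquad G_{ss}=4vu_v+2u.$$

Convexity of $G$ gives $G_{ms}^2\le G_{mm}G_{ss}\le 2uG_{ss}$, that is, $u_m^2\le2uu_v+u^2/v$. If $\kappa=2$, convexity of $\Gamma$ gives $u_m^2\le\Gamma_{mm}u_v\le2uu_v$. In both cases $f=\log u$ satisfies

$$f_v\ge\frac12f_m^2-\frac{2-\kappa}{2v}.\tag{3}$$

We may assume $v'>v$. Let $a=(m'-m)/(v'-v)$. Along the segment from $(m,v)$ to $(m',v')$,

$$\frac{df}{dv}=f_v+af_m\ge-\frac{a^2}2-\frac{2-\kappa}{2v}.$$

At the endpoints $u$ equals $1/(2v)$ and $1/(2v')$. Integrating, we obtain

$$-\log\frac{v'}v\ge-\frac{(m'-m)^2}{2(v'-v)}-\frac{2-\kappa}2\log\frac{v'}v,$$

which rearranges to the claim. □

**Lemma 2.** *Assume (A1)–(A2). Fix $\mathbf t$, an index $k$ and the values of $\mu_1,\dots,\mu_{k-1}$. Let*

$$G(m,s)=\min\left\{F_{\mathbf t}(\boldsymbol\mu,\mathbf A)+\log A_{kk}\;:\;\mu_k=m,\ A_{kk}=s\right\},$$

*where the minimum is over $\mu_{k+1},\dots,\mu_p$ and all other entries of the lower triangular matrix $\mathbf A$. Then $G$ is convex and twice continuously differentiable, and $0<sG_{mm}\le G_s$. If $\kappa=2$, then $G(m,\sqrt v)$ is convex in $(m,v)$.*

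*Proof.* Write the function being minimised as $K(m,s,\boldsymbol\zeta)$, where $\boldsymbol\zeta$ collects the free variables. As in Section 3, the Hessian of $K$ is at least $C^{-1}\mathbf I$, and there is a unique interior minimiser $\boldsymbol\zeta(m,s)$. This minimiser is continuously differentiable by the implicit function theorem. Since $\nabla G(m,s)=\nabla_{m,s}K(m,s,\boldsymbol\zeta(m,s))$, the function $G$ is twice continuously differentiable. Partial minimisation preserves strong convexity, so $G$ is convex and $G_{mm}>0$.

Now fix $(m_0,s_0)$, with minimiser $(\boldsymbol\mu^0,\mathbf A^0)$. Let $\mathbf e_j$ denote the $j$-th coordinate vector and put $\mathbf a=\mathbf A^0\mathbf e_k/s_0$. Then $a_j=0$ for $j<k$ and $a_k=1$. A feasible choice at any $(m,s)$ is therefore the mean $\boldsymbol\mu^0+(m-m_0)\mathbf a$, together with $\mathbf A^0$ with its $k$-th column replaced by $s\mathbf a$. The value of $K$ at this choice is $\widetilde G(m,s)=\mathbb E\,U(m+sZ_k)$, where

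$$U(x)=\mathbb E\,V_{\mathbf t}\Big(\boldsymbol\mu^0+(x-m_0)\mathbf a+\sum_{j\ne k}Z_j\mathbf A^0\mathbf e_j\Big)-\sum_{j\ne k}\log A^0_{jj}$$

and $V_{\mathbf t}(\boldsymbol\beta)=V(\boldsymbol\beta)-\mathbf t^T\boldsymbol\beta$. Gaussian integration by parts gives $\widetilde G_s=s\widetilde G_{mm}$. The difference $\widetilde G-G$ is non-negative and vanishes at $(m_0,s_0)$. Hence, at that point,

$$G_s=\widetilde G_s=s_0\widetilde G_{mm}\ge s_0G_{mm}.$$

Finally, let $\kappa=2$. Write the $k$-th column of $\mathbf A$ as $\mathbf w/\sqrt v$, where $\mathbf w=(0,\dots,0,v,w_{k+1},\dots,w_p)^T$. For every $\mathbf x\in\mathbb R^p$,

$$\mathbf x^T\boldsymbol\Sigma\mathbf x=\frac{(\mathbf x^T\mathbf w)^2}v+\sum_{j\ne k}(\mathbf x^T\mathbf A\mathbf e_j)^2\tag{4}$$

is jointly convex in $v,w_{k+1},\dots,w_p$ and the other columns of $\mathbf A$. If $\boldsymbol\Omega$ is the prior precision and $\mathbf x_i^T$ is the $i$-th row of $\mathbf X$, then

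$$K=\sum_{i=1}^n\exp\left\{o_i+\mathbf x_i^T\boldsymbol\mu+\tfrac12\mathbf x_i^T\boldsymbol\Sigma\mathbf x_i\right\}+R(\boldsymbol\mu)+\tfrac12\mathrm{tr}(\boldsymbol\Omega\boldsymbol\Sigma)-\mathbf t^T\boldsymbol\mu-\sum_{j\ne k}\log A_{jj}.$$

The trace is a sum of terms of the form (4). Thus $K$ is jointly convex in the new variables, and its partial minimum $G(m,\sqrt v)$ is convex. □

**Result 1.** *Assume (A1)–(A2).*

*(a) If $\mathbf t'=\mathbf t+\lambda\boldsymbol\ell$ with $\lambda>0$, then $m'>m$ and*

$$(m'-m)^2\ \ge\ \kappa(s'^2-s^2)\log(s'^2/s^2)\ \ge\ 4\kappa(s'-s)^2.\tag{5}$$

*(b) More generally, let $\mathbf L$ be a $k\times p$ matrix of rank $k$, and let $\mathbf t'=\mathbf t+\mathbf L^T\boldsymbol\lambda$ with $\boldsymbol\lambda\ne\mathbf 0$. Then $\mathbf d=\mathbf L(\widehat{\boldsymbol\mu}'-\widehat{\boldsymbol\mu})$ is non-zero, and*

$$v=\left\{\mathbf d^T(\mathbf L\widehat{\boldsymbol\Sigma}\mathbf L^T)^{-1}\mathbf d\right\}^{-1},\qquad v'=\left\{\mathbf d^T(\mathbf L\widehat{\boldsymbol\Sigma}'\mathbf L^T)^{-1}\mathbf d\right\}^{-1}$$

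*satisfy $\kappa(v'-v)\log(v'/v)\le1$.*

*Proof.* We prove (b) first. By (2), $\boldsymbol\lambda^T\mathbf d>0$, so $\mathbf d\ne\mathbf 0$. Replacing $\mathbf L$ by $\mathbf S\mathbf L$, with $\mathbf S$ invertible, changes neither $v$ nor $v'$. We may therefore take $\mathbf d=\mathbf e_k$. By invariance we may also take $\mathbf L\boldsymbol\beta=(\beta_1,\dots,\beta_k)^T$. Then

$$t'_j=t_j\ \ (j>k),\qquad\widehat\mu'_j=\widehat\mu_j\ \ (j<k),\qquad\widehat\mu'_k=\widehat\mu_k+1.$$

Since the factors are lower triangular, $v=\widehat A_{kk}^2$ and $v'=(\widehat A'_{kk})^2$.

Define $G$ as in Lemma 2, with $\mu_j=\widehat\mu_j$ for $j<k$. The function $s\mapsto G(\widehat\mu_k,s)-\log s$ is minimised at $\widehat A_{kk}$. As $F_{\mathbf t'}-F_{\mathbf t}$ depends only on $\mu_1,\dots,\mu_k$, the function $s\mapsto G(\widehat\mu'_k,s)-\log s$ is minimised at $\widehat A'_{kk}$. Hence $sG_s=1$ at both points, and Lemma 1 gives (b).

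For (a), inequality (2) gives $m'>m$. Taking $\mathbf L=\boldsymbol\ell^T$ in (b) gives $v=s^2/(m'-m)^2$ and $v'=s'^2/(m'-m)^2$, and so the first inequality in (5). The second follows from $\log r\ge2(r-1)/(r+1)$ for $r\ge1$. □

With $\mathbf L=\mathbf I$, part (b) applies to any two response vectors having different sufficient statistics.

### 4.2 The Hauck-Donner Effect

For $w\ge0$, define

$$g_\kappa(w)=\inf_{r\ge1}\frac{w+\sqrt{2\kappa(r^2-1)\log r}}{r}.\tag{6}$$

**Result 2.** *Assume (A1)–(A2).*

*(a) If $0\le z\le2\sqrt\kappa$, both endpoints of the interval $m\pm zs$ are non-decreasing in $\lambda$ along every line $\mathbf t+\lambda\boldsymbol\ell$.*

*(b) If $W(\mathbf t)=w\ge0$, then $W(\mathbf t+\lambda\boldsymbol\ell)\ge g_\kappa(w)$ for all $\lambda>0$.*

*(c) We have $g_\kappa(w)=w$ if and only if $w\le2\sqrt\kappa$, and $g_\kappa(w)\sim\sqrt{2\kappa\log w}$ as $w\to\infty$.*

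*Proof.* Part (a) follows from (5). For (b), let $\mathbf t'=\mathbf t+\lambda\boldsymbol\ell$ and $r=s'/s$, so that

$$W(\mathbf t')=\frac{w+(m'-m)/s}{r}.$$

If $r\le1$, this is at least $w\ge g_\kappa(w)$. If $r>1$, it is at least $g_\kappa(w)$ by (5).

For (c), the square root in (6) is at least $2\sqrt\kappa(r-1)$, and is asymptotic to this as $r\downarrow1$. This gives the first statement. For large $w$, the choice $r=w$ gives $g_\kappa(w)\le1+\sqrt{2\kappa\log w}$. Conversely, the ratio in (6) is at least $\log w$ when $r\le w/\log w$. For larger $r$ it is at least $\sqrt{2\kappa(1-r^{-2})\log r}\ge(1-o(1))\sqrt{2\kappa\log w}$. □

Thus a positive Wald statistic can fall only after it has passed $2\sqrt\kappa$, and by (a) it never falls back below that value.

## 5 Admissibility

A test is a measurable function $\delta(\mathbf y)\in[0,1]$, giving the probability of rejection. It is *inadmissible* if another test has no larger rejection probability at every $\boldsymbol\beta$ in $H_0$, and no smaller rejection probability at every other $\boldsymbol\beta\in\mathbb R^p$, with strict inequality somewhere. Otherwise it is *admissible*.

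The next lemma belongs to the classical theory of Birnbaum (1955) and Matthes and Truax (1967). We include a proof for completeness.

**Lemma 3.**

*(a) Suppose a non-randomised test of $\boldsymbol\ell^T\boldsymbol\beta=\theta$ accepts exactly when $\mathbf t\in\mathcal A$. If the Borel set $\mathcal A$ meets every line parallel to $\boldsymbol\ell$ in an interval, possibly empty, then the test is admissible.*

*(b) Suppose $\mathbf y_1,\mathbf y_2,\mathbf y_3$ each have positive probability, and their sufficient statistics satisfy $\mathbf t_1\ne\mathbf t_3$ and $\mathbf t_2=\lambda\mathbf t_1+(1-\lambda)\mathbf t_3$ with $0<\lambda<1$. A test of $\boldsymbol\beta=\boldsymbol\theta$ which accepts at $\mathbf y_1$ and $\mathbf y_3$ and rejects at $\mathbf y_2$ is inadmissible.*

*Proof.* (a) After a linear transformation, $\boldsymbol\ell=\mathbf e_1$. Write the sufficient statistic as $(T_1,\mathbf T_2)$, and let $\mathbb E_0$ denote expectation at $\boldsymbol\beta=\theta\mathbf e_1$. Suppose $\delta^*$ is at least as good as the given test $\delta$, and put $D=\delta^*-\delta$. At $\boldsymbol\beta=(\theta+\alpha,\boldsymbol\gamma)$, the difference in rejection probabilities is a positive multiple of the smooth function

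$$\Lambda(\alpha,\boldsymbol\gamma)=\mathbb E_0\left[D\exp(\alpha T_1+\boldsymbol\gamma^T\mathbf T_2)\right].$$

This function is non-negative for $\alpha\ne0$ and non-positive for $\alpha=0$. Hence $\Lambda$ and $\partial\Lambda/\partial\alpha$ both vanish at $\alpha=0$, for all $\boldsymbol\gamma$. By uniqueness of Laplace transforms,

$$\mathbb E_0[D|\mathbf T_2]=\mathbb E_0[DT_1|\mathbf T_2]=0\quad\text{almost surely.}\tag{7}$$

Condition on $\mathbf T_2$, and let $I$ be the acceptance interval for $T_1$. Then $D\ge0$ on $I$ and $D\le0$ off $I$. There are three cases.

- If $I$ is non-empty and bounded, let $l(x)$ be the chord of $e^{\alpha x}$ through the endpoints of $I$, or the tangent if they coincide. Then $D\{e^{\alpha T_1}-l(T_1)\}\le0$.
- If $I$ is a half-line with endpoint $x_0$, then $D(T_1-x_0)$ has constant sign. By (7), $D=0$ almost surely on $\{T_1\ne x_0\}$.
- If $I$ is empty or $\mathbb R$, then $D$ has constant sign, and so vanishes almost surely by (7).

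In each case (7) gives $\mathbb E_0[De^{\alpha T_1}|\mathbf T_2]\le0$. Hence $\Lambda\le0$ everywhere, and so $\Lambda\equiv0$.

(b) Let $p_j=p(\mathbf y_j|\boldsymbol\theta)$. For small $\eta>0$, change the test at $\mathbf y_1,\mathbf y_2,\mathbf y_3$ by $\eta\lambda/p_1$, $-\eta/p_2$ and $\eta(1-\lambda)/p_3$, respectively. The rejection probability at $\boldsymbol\theta+\boldsymbol\alpha$ changes by a positive multiple of

$$\lambda e^{\boldsymbol\alpha^T\mathbf t_1}+(1-\lambda)e^{\boldsymbol\alpha^T\mathbf t_3}-e^{\boldsymbol\alpha^T\mathbf t_2}.$$

This is zero at $\boldsymbol\alpha=\mathbf 0$, non-negative everywhere, and positive at $\boldsymbol\alpha=\mathbf t_3-\mathbf t_1$. □

**Result 3.** *Assume (A1)–(A2). For every $n$, $p$, design and hypothesis $\boldsymbol\ell^T\boldsymbol\beta=\theta$, the variational Wald test is admissible if $0<z\le2$. For Poisson regression with a Gaussian prior, it is admissible if $0<z\le2\sqrt2$.*

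*Proof.* The acceptance set is $\{\mathbf t:m-zs\le\theta\le m+zs\}$. It is closed by (2), and meets each line parallel to $\boldsymbol\ell$ in an interval by Result 2(a). The result follows from Lemma 3(a). □

In the Poisson case this covers the nominal 1% and 0.5% levels, for which $z\approx2.576$ and $z\approx2.807$.

## 6 Sharpness

### 6.1 Three Sequences of Models

The following models have $p=1$ and no offsets. They are indexed by a positive integer $N$, and each satisfies (A1)–(A2).

(M1) Poisson regression with $n=2$, $x_1=1$, $x_2=1/N$ and prior $\mathcal N(0,N)$.

(M2) Logistic regression with $n=2N+1$, $x_1=1$, all other $x_i=1/N$, and prior $\mathcal N(0,N)$.

(M3) Logistic regression with $n=2N$, all $x_i=1/N$, and $R(\beta)=\sqrt{\beta^2+1/N}+\beta^2/(2N)$, a smoothed Laplace prior.

Note that $2N\log(1+e^{\beta/N})=2N\log2+\beta+2N\log\cosh\{\beta/(2N)\}$. Hence each posterior is proportional to $\exp\{\tau\beta-U(\beta)-Q_N(\beta)\}$, with $\tau$ and $U$ as in the table.

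| Model | $\tau$ | $U(\beta)$ | $J$ |
|---|---|---|---|
| (M1) | $t$ | $e^\beta$ | $(0,\infty)$ |
| (M2) | $t-1$ | $\log(1+e^\beta)$ | $(0,1)$ |
| (M3) | $t-1$ | $\lvert\beta\rvert$ | $(-1,1)$ |

Here $Q_N\to0$ pointwise, and $-1\le Q_N(\beta)\le C_0e^{|\beta|}$ with $C_0$ independent of $N$. Every multiple of $1/N$ in $J$ is a value of $\tau$ with positive probability. Moreover, for $\tau$ in a compact subset of $J$, there are constants $\eta>0$ and $C_1$ such that

$$U(\beta)-\tau\beta\ge\eta|\beta|-C_1.\tag{8}$$

**Lemma 4.** *If $\tau_N\to\tau\in J$, the variational estimate and standard error of the $N$-th model at $\tau_N$ converge to the unique stationary point $(m(\tau),s(\tau))$ of*

$$\mathbb E\,U(m+sZ)-\tau m-\log s.\tag{9}$$

*The function $m(\tau)$ is non-decreasing.*

*Proof.* The function (9) is strictly convex, because its first term is jointly convex and strictly convex in $m$, and $-\log s$ is strictly convex. By (8) it has a minimiser. The objectives (1) are convex and, up to additive constants, converge pointwise to (9) by dominated convergence. Pointwise convergence of finite convex functions on an open convex set is locally uniform (Rockafellar 1970, Theorem 10.8), so the minimisers converge. Adding the optimality inequalities at $\tau$ and $\tau'$ gives $(\tau'-\tau)\{m(\tau')-m(\tau)\}\ge0$. □

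**Lemma 5.** *In one of (M1)–(M3), consider any estimate and standard error which converge to limits $m(\tau)$ and $s(\tau)>0$ whenever $\tau_N\to\tau\in J$. Suppose that $m(\tau)$ is non-decreasing and takes every real value, and that for some $\tau_2,\tau_3\in J$,*

$$0<|m(\tau_3)-m(\tau_2)|<z\{s(\tau_3)-s(\tau_2)\}.\tag{10}$$

*Then there is a $\theta$ for which the Wald test of $\beta=\theta$ with critical value $z$ is inadmissible for all large $N$.*

*Proof.* Suppose $m(\tau_3)>m(\tau_2)$, the other case being symmetric. By (10) we can choose $\theta$ with

$$m(\tau_3)-zs(\tau_3)<\theta<m(\tau_2)-zs(\tau_2).$$

Choose $\tau_1$ with $m(\tau_1)=\theta$. Then $\tau_1<\tau_2<\tau_3$. The limiting Wald statistic is zero at $\tau_1$, exceeds $z$ at $\tau_2$, and lies in $(0,z)$ at $\tau_3$. For large $N$, the test therefore accepts, rejects and accepts at the three nearest multiples of $1/N$. Lemma 3(b) applies. □

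### 6.2 The Constants 2 and $2\sqrt2$

**Result 4.** *Take either $\kappa=1$ and the class of all models satisfying (A1)–(A2), or $\kappa=2$ and the class of Poisson regressions with a Gaussian prior. Within that class, using only responses of positive probability:*

*(a) for every $r>1$, there are examples in which $s'/s\to r$ and the ratio of the first two expressions in (5) tends to 1;*

*(b) for every $w>0$, the bound $g_\kappa(w)$ in Result 2(b) cannot be increased;*

*(c) for every $z>2\sqrt\kappa$, some variational Wald test with critical value $z$ is inadmissible.*

*Proof.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For (M3), the stationarity equations of (9) are $2\Phi(m/s)-1=\tau$ and $2s\phi(m/s)=1$. Hence

$$s=\frac1{2\phi(a)},\qquad m=as,\qquad\text{where }a=\Phi^{-1}\left(\frac{1+\tau}2\right).$$

Take $a=\{2\log r/(r^2-1)\}^{1/2}$ and $a'=ra$. Then $s'/s=\exp\{(r^2-1)a^2/2\}=r$, and

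$$(m'-m)^2=(r^2-1)^2a^2s^2=(s'^2-s^2)\log(s'^2/s^2).$$

For (M1), the equations are $e^{m+s^2/2}=\tau$ and $s^2\tau=1$. Hence

$$s^2=\frac1\tau,\qquad m=\log\tau-\frac1{2\tau}.$$

Take $s^2=4\log r/(r^2-1)$ and $s'=rs$. Then $|m'-m|=2\log r+(r^2-1)s^2/2=4\log r$, and

$$(m'-m)^2=2(s'^2-s^2)\log(s'^2/s^2).$$

In each case choose $\ell=\pm1$ so that the estimate of $\ell\beta$ increases. Lemma 4 now gives (a). If in the $N$-th model we put $\theta=m-ws$, then $W(t)=w$ and $W(t')$ tends to the ratio in (6). This gives (b).

For (c), the function $m(\tau)$ takes every real value in both models. For the pairs above,

$$\frac{|m'-m|}{s'-s}=\frac{\sqrt{2\kappa(r^2-1)\log r}}{r-1}\to2\sqrt\kappa\qquad\text{as }r\downarrow1.$$

Thus (10) holds for $r$ near 1, and Lemma 5 applies. □

### 6.3 Logistic Regression with a Gaussian Prior

Model (M3) has a non-Gaussian prior. With a Gaussian prior, the logistic threshold can exceed 2 only slightly.

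**Result 5.** *If $z>2\sqrt{1+\pi/(6e)}=2.184\ldots$, then some variational Wald test with critical value $z$ is inadmissible in a logistic regression with a centred Gaussian prior.*

*Proof.* We use (M2). Here $b^{(2)}$ is the standard logistic density, which is symmetric with variance $\pi^2/3$. Writing $u=(m-x)/s$, the stationarity equations of (9) are

$$\mathbb E\,b^{(1)}(m+sZ)=\tau,\qquad h(m,s)\equiv s\int b^{(2)}(x)\phi(u)\,dx=1.$$

We have

$$h_s=\int b^{(2)}(x)(1+u^2)\phi(u)\,dx>0,\qquad h_m=-\int b^{(2)}(x)\,u\,\phi(u)\,dx.$$

Also $h\le s^2/4$, and $h\to\infty$ as $s\to\infty$. Thus $h=1$ defines $s$ as a smooth function of $m\in\mathbb R$. Each point of this curve is stationary for some $\tau\in(0,1)$, so $m(\tau)$ takes every real value.

Let $a=z/2>1$. For every real $\xi$,

$$\frac{\phi(a-\xi)+\phi(a+\xi)}2\le\frac{\phi(1-\xi/a)+\phi(1+\xi/a)}2=\phi(1)e^{-\xi^2/(2a^2)}\cosh(\xi/a)\le\phi(1).\tag{11}$$

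The function $h(as,s)$ is continuous, and tends to $0$ and $\infty$ at the two ends of $(0,\infty)$. Hence the curve contains a point with $m=as$. At this point $u=a-x/s$, so symmetry and (11) give $1/s\le\phi(1)$. Since $1+u^2-zu=1-a^2+x^2/s^2$, a second use of (11) gives

$$h_s+zh_m\le\frac{1-a^2}s+\frac{\pi^2\phi(1)}{3s^2}\le\frac1s\left(1-a^2+\frac\pi{6e}\right)<0.$$

Therefore $ds/dm=-h_m/h_s>1/z$. Two nearby points of the curve satisfy (10), and Lemma 5 applies. □

For logistic regression with a Gaussian prior, the guarantee therefore holds at the nominal 10% and 5% levels and fails at the 2% and 1% levels.

### 6.4 Joint Hypotheses

Although Result 1(b) holds for any number of restrictions, Result 3 does not extend to two.

**Result 6.** *For every $z>0$, there is a Poisson regression with $p=2$, $n=8$, offsets and a Gaussian prior, and a vector $\boldsymbol\theta$, such that the test of $\boldsymbol\beta=\boldsymbol\theta$ which rejects when $(\widehat{\boldsymbol\mu}-\boldsymbol\theta)^T\widehat{\boldsymbol\Sigma}^{-1}(\widehat{\boldsymbol\mu}-\boldsymbol\theta)>z^2$ is inadmissible.*

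*Proof.* Let $a>0$ and $2\epsilon=a^{-2}e^{-a^2/2}$. Consider first a one-parameter Poisson model with covariates $1,-1,1/N,-1/N$, offsets $\log\epsilon,\log\epsilon,0,0$ and prior $\mathcal N(0,N)$. It has all the properties used in Lemma 4, with $\tau=t$, $U(\beta)=2\epsilon\cosh\beta$ and $J=\mathbb R$. The stationarity equations are

$$\tau s^2=\tanh m,\qquad(s/a)^2e^{(s^2-a^2)/2}\cosh m=1.\tag{12}$$

They have a solution $(s,\tau)$ for every real $m$. Put $\xi=4z/5$ and $\theta=\xi a$, and let $\tau_*>0$ satisfy $m(\tau_*)=\theta$.

For $0\le\tau\le\tau_*$ we have $0\le m\le\xi a$, so the second equation in (12) gives $a^2-2\xi a\le s^2\le a^2$. As $a\to\infty$, the first equation then gives $a^2\tau_*\to1$ and $\tanh m(\tau_*/2)\to1/2$. In particular, $m(\tau_*/2)$ stays bounded. Hence $w(\tau)=\{m(\tau)-\theta\}/s(\tau)$ satisfies

$$w(0)=-\xi,\qquad w(\tau_*)=0,\qquad w(\tau_*/2)\to-\xi.$$

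Since $\xi^2<z^2<2\xi^2$, we can fix $a$ such that $2w(\tau_*/2)^2>z^2$.

Now take two independent copies of this model, with $\boldsymbol\theta=(\theta,\theta)^T$. Replacing $\boldsymbol\Sigma$ by its diagonal leaves $\mathbb EV$ unchanged and does not decrease $|\boldsymbol\Sigma|$, by Hadamard's inequality. The variational approximation therefore factorises. As $N\to\infty$, the test statistic at $(\tau_1,\tau_2)$ tends to $w(\tau_1)^2+w(\tau_2)^2$.

Let $\tau_N\to\tau_*$ through multiples of $2/N$. For large $N$, the test accepts at $(\tau_N,0)$ and $(0,\tau_N)$ and rejects at their midpoint. Lemma 3(b) applies. □

## 7 Comparison with Other Methods

### 7.1 Exact Posterior Moments

Suppose that $m$ and $s$ are instead the exact posterior mean and standard deviation of $\boldsymbol\ell^T\boldsymbol\beta$.

**Result 7.** *Under (A1)–(A2), the resulting Wald test is admissible if $0<z\le1$. For every $z>1$, it is inadmissible for some null value in some Poisson regression, and in some logistic regression, with a Gaussian prior.*

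*Proof.* The posterior of $Y=\boldsymbol\ell^T\boldsymbol\beta$ is log-concave, since marginals of log-concave densities are log-concave (Prékopa 1973). Every real log-concave variable with mean $m$ and variance $s^2$ satisfies $|\mathbb E(Y-m)^3|\le2s^3$ (Bubeck and Eldan 2015, Lemma 2). Along the line $\mathbf t+\lambda\boldsymbol\ell$, therefore,

$$\left|\frac{ds}{d\lambda}\right|=\frac{|\mathbb E(Y-m)^3|}{2s}\le s^2=\frac{dm}{d\lambda}.$$

Thus $m\pm zs$ are non-decreasing for $z\le1$, and Lemma 3(a) applies.

In (M1) and (M2), (8) and dominated convergence show that the posterior moments converge to those of the density proportional to $e^{\tau\beta-U(\beta)}$. Its normalising constant is $\Gamma(\tau)$ in (M1) and $\Gamma(\tau)\Gamma(1-\tau)$ in (M2), where $\Gamma$ is now the gamma function. With $\psi$ the digamma function, the limits are

$$\begin{aligned}&\text{(M1):}&&m=\psi(\tau),&&s^2=\psi^{(1)}(\tau),\\&\text{(M2):}&&m=\psi(\tau)-\psi(1-\tau),&&s^2=\psi^{(1)}(\tau)+\psi^{(1)}(1-\tau).\end{aligned}$$

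In both cases $m$ increases from $-\infty$ to $\infty$, with $m\sim-1/\tau$ and $s\sim1/\tau$ as $\tau\downarrow0$. For $z>1$, condition (10) holds with $\tau_2=1/2$ and $\tau_3$ small, and Lemma 5 applies. □

### 7.2 Maximum Likelihood and Laplace Approximation

Suppose finally that $m$ is the mode of the likelihood or of the posterior, and that $s^{-2}$ is the negative second derivative of the corresponding logarithm at $m$.

**Result 8.** *For every $z>0$, each of these Wald tests is inadmissible for some null value in some Poisson regression, and in some logistic regression, with a Gaussian prior. This holds however the test is defined when the maximum likelihood estimate does not exist.*

*Proof.* In (M1) and (M2), the first two derivatives of $Q_N$ tend to zero locally uniformly, with or without the prior term. Hence, if $\tau_N\to\tau\in J$, the mode exists for large $N$, and the limits solve $U^{(1)}(m)=\tau$ and $s^{-2}=U^{(2)}(m)$. In both models $m$ increases from $-\infty$ to $\infty$, with $m\sim\log\tau$ and $s\sim\tau^{-1/2}$ as $\tau\downarrow0$. Condition (10) holds with $\tau_2=1/2$ and $\tau_3$ small, and Lemma 5 applies. □

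## 8 Conclusion

In canonical generalised linear models satisfying (A1)–(A2), the variational standard error of a coefficient changes at most half as fast as its estimate when the corresponding sufficient statistic varies. Consequently the variational Wald test of one restriction with critical value 1.96 is admissible at every sample size and dimension. The corresponding tests based on maximum likelihood, the Laplace approximation and exact posterior moments have no such guarantee. The thresholds 2 in general and $2\sqrt2$ for Poisson regression with a Gaussian prior are exact.

For logistic regression with a Gaussian prior, we have located the threshold only between 2 and 2.185. Admissibility also does not imply that a test has its nominal size in finite samples, and calibration still rests on the asymptotic theory.
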